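# Locating a basic feasible point of a sparse bound-constrained problem: a superpolynomial lower bound at polynomial condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of locating a basic feasible (BF) point under simple bounds and the cardinality constraint $\|x\|_0\le s$ in $\mathbb R^n$. The objective function is assumed to be 1-strongly convex on every coordinate subspace of dimension $s$ and to have a $\kappa$-Lipschitz gradient. An algorithm may evaluate derivatives anywhere and minimize exactly over any fixed support. In this model a Lu–Zhang point, the target of penalty decomposition methods, costs one query. We prove that every randomized algorithm needs $\kappa^{\Omega(\log s)}$ queries to get closer than $1/2$, in the maximum norm, to a BF point. This holds when $s$ is large, $n\ge 2s$, the box contains $[0,1]^n$, and $\kappa$ lies between a fixed power of $s$ and $\exp(s^{1/3})$. Hence no algorithm has a cost polynomial in $n$ and $\kappa$. In the other direction, a greedy basic feasible search finds an exact BF point with $(s\kappa)^{O(\log^2 s)}$ queries, for $s\ge2$, every dimension, and every box containing the origin.

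## 1 Introduction

Sparsity requirements and simple bounds occur together in regression, signal recovery and portfolio selection. Global minimization under a sparsity constraint is NP-hard, so algorithms aim at first-order conditions instead.

Two such conditions are widely used. The Lu–Zhang condition [12] asks for stationarity on one admissible support, and basic feasibility [3, 4] asks for it on all of them. They differ only at points with fewer than $s$ nonzero entries, so the difference may look technical. We show that it has a superpolynomial price.

### 1.1 Problem Definition

We consider

$$\min_{x\in C_b\cap C_s} f(x),\qquad C_b=\{x\in\mathbb R^n\mid l\le x\le u\},\quad C_s=\{x\in\mathbb R^n\mid \|x\|_0\le s\}, \tag{P}$$

where $2\le s<n$, $l\le0\le u$ and $l_i<u_i$. The bounds may be finite or infinite. We write $g=\nabla f$, and $\mathbb R^S$ for the vectors that vanish outside $S\subseteq[n]$.

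**Assumption 1 (on the objective function).** The function $f$ is twice continuously differentiable, $g$ is $\kappa$-Lipschitz on $\mathbb R^n$, and $f$ is 1-strongly convex on $\mathbb R^S$ whenever $|S|\le s$.

Thus $f$ is strongly convex along every segment in the feasible set, although it need not be convex on $\mathbb R^n$.

Mousavi et al. [13] proposed the quasi-Newton penalty decomposition algorithm PDA-QN for (P). Their convergence theorem asserts accumulation at a Lu–Zhang point, under a growth condition that Assumption 1 implies. Their experiments report that approximate BF points are usually found. This raises the question of whether the observed behavior can become an efficient guarantee.

Asymptotic guarantees are available. Projected gradient descent accumulates at BF points [16], as do the telescopic method [5] and the safeguarded successor of PDA-QN [14]. The latter also reduces a stationarity residual to $\epsilon$ in $O(\epsilon^{-2})$ reference steps, but a small residual does not locate a BF point. The basic feasible search of Beck and Hallak [4] terminates because there are finitely many supports. The known lower bounds for smooth stationarity [6, 9, 17] concern general nonconvex functions, and they do not apply when each support can be solved exactly in one query.

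### 1.2 Main Contributions of our Work

#### 1.2.1 A Superpolynomial Lower Bound

Theorem 4.1 gives a lower bound of $\kappa^{\Omega(\log s)}$ queries for large $s$, $n\ge2s$, boxes containing $[0,1]^n$, and $s^{a_1}\le\kappa\le\exp(s^{1/3})$, where $a_1$ is an absolute constant. For $n=2s$ and $\kappa=s^{a_1}$, this is $n^{\Omega(\log n)}$. Therefore no choice of Hessian approximation, line search or penalty update lets PDA-QN locate BF points at a cost polynomial in $n$ and $\kappa$.

In our construction, a point that spends most of its nonzero entries on large values hosts a small copy of the whole problem in the remaining entries. The copy must be solved to learn the next large move, after which a new copy appears. We use $\Theta(\log s)$ levels and $\kappa^{\Omega(1)}$ copies per level. The running times of the levels multiply, while their curvature bounds only add.

#### 1.2.2 A Quasi-Polynomial Upper Bound

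Theorem 4.2 shows that, under Assumption 1, a greedy basic feasible search stops after $(s\kappa)^{O(\log^2s)}$ iterations. The bound does not depend on $n$, the box, or any accuracy parameter. In the range of Theorem 4.1, the optimal exponent of $\kappa$ therefore lies between the orders $\log s$ and $\log^2s$. We know of no earlier bound of either kind for this class.

#### 1.2.3 The Computational Optimality Measure

If $l_i<0<u_i$ for all $i$, the approximate BF test of [13] can be passed with one query at any tolerance (Proposition 2.1). Passing it therefore does not certify proximity to a BF point. This is an instance of the discontinuity of stationarity measures studied in [11].

#### 1.2.4 Origins of the Techniques

Hidden random paths come from lower bounds for local search [1, 2], and their embedding in smooth functions from [9, 17]. Revealing one secret per query follows Nemirovski [15]. The regularized maximum is standard [7]. Inequality (8) is a bound-constrained form of weak submodularity [8], and the final recurrence has the shape of the one of Kalai and Kleitman [10].

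### 1.3 Paper Organization

Section 2 fixes the optimality conditions and the query model. Section 3 constructs the hard functions, and Section 4 states the complexity bounds. Section 5 concludes. The longer proofs are in the Appendix (Section 6).

## 2 Preliminaries and Methodological Foundations

### 2.1 Optimality Conditions for Problem (P)

Let $I_1(x)$ be the support of $x$. The $i$th component of the reduced gradient is $\min(g_i(x),0)$ if $x_i=l_i$, $\max(g_i(x),0)$ if $x_i=u_i$, and $g_i(x)$ otherwise. We abbreviate $S\cup\{j\}$ and $S\setminus\{i\}$ by $S+j$ and $S-i$, and call a set with $k$ elements a $k$-set.

**Definition 2.1.** A feasible $x$ is a **Lu–Zhang point** if its reduced gradient vanishes on some $s$-set containing $I_1(x)$. It is a **BF point** if its reduced gradient vanishes on every such set.

These agree with Proposition 3.1 and Definition 3.1 of [13]. For $|S|\le s$, let $x^S$ be the unique minimizer of $f$ on $C_b\cap\mathbb R^S$, and put $v(S)=f(x^S)$. By convexity, $x$ is a BF point exactly when $x=x^S$ for every $s$-set $S\supseteq I_1(x)$.

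### 2.2 The Query Model

**Definition 2.2.** A **query** is either a point $x\in\mathbb R^n$ or a set $S$ with $|S|\le s$. The answer to a point is the germ of $f$ at $x$, which includes the value and all existing derivatives. The answer to a set is $x^S$ together with the germ at $x^S$.

The algorithm knows $n,s,\kappa,l,u$, and all other computation is free.

At a point with $\|x\|_0=s$, the test (10) of [13] requires the reduced gradient to be at most $\epsilon$ in absolute value on $I_1(x)$.

**Proposition 2.1.** *Under Assumption 1, one query yields a Lu–Zhang point. If $l_i<0<u_i$ for all $i$, then for every $\epsilon>0$ one query yields a feasible point that passes this test.*

*Proof.* For any $s$-set $S$, the point $x^S$ is a Lu–Zhang point. In the second case, $g_i(x^S)=0$ for $i\in S\setminus I_1(x^S)$. Replace these zero entries by a number $\eta>0$ that is smaller than every $u_i$ and satisfies $\kappa\eta\sqrt s\le\epsilon$. The new point has support $S$. Its other entries are unchanged, and each gradient component changes by at most $\epsilon$. ∎

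## 3 A Family of Hard Objective Functions

We first describe a combinatorial object and turn it into a smooth function. We then choose the object at random.

### 3.1 Schemes

Fix an integer $q\ge10n$.

**Definition 3.1.** A **scheme** has a ground set $E\subseteq[n]$ and a budget $m$ with $0\le m<|E|$. If $m=0$, it has no further data. If $m\ge1$, it has a family of nonempty subsets of $E$ of size at most $m$, called **atoms**, such that:

1. every $m$-subset of $E$ contains exactly one atom;
2. every atom $R$ has an integer label $\lambda(R)\in[-q,q]$, and distinct atoms in a common $(m+1)$-set have distinct labels;
3. every atom $R$ has a **subscheme** with ground set $E\setminus R$ and budget $m-|R|$.

An atom of size $m$ is called **simple**.

By the first condition, the union of two distinct atoms has at least $m+1$ elements, and an $(m+1)$-set contains at most $m+1$ atoms.

**Definition 3.2.** The following notions are defined recursively.

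- The **address** of an $m$-set $B$ is its atom $R$ with the label $\lambda(R)$, followed by the address of $B\setminus R$ in the subscheme of $R$.
- The **position** of $B$ is $p(B)=n\mathbf 1_R+q^{-6}p(B\setminus R)$.
- The **winner** of an $(m+1)$-set $S$ is the union of the atom $R\subseteq S$ with the smallest label and the winner of $S\setminus R$ in the subscheme of $R$.

For budget zero, the address and the winner are empty and the position is $0$. An $m$-set $B$ is a **sink** if it is the winner of $B+j$ for every $j\in E\setminus B$.

**Definition 3.3.** Consider a top scheme with ground set $[n]$ and budget $s-1$. It has no **open** sets. Within any of its schemes, let $R$ be an atom and $S\supseteq R$ an $(m+1)$-set. Then $S\setminus R$ is open in the subscheme of $R$ if $S$ is open or if $S$ contains an atom with a smaller label than $R$. The top scheme is **admissible** if, in each of its schemes of positive budget, open sets contain only simple atoms.

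The address of an $(s-1)$-set $B$ ends in a scheme of budget zero. In that scheme, $\{j\}$ is open exactly when $B$ is not the winner of $B+j$.

### 3.2 The Function Attached to a Scheme

Let $\zeta_1,\zeta_2,\dots$ be independent random variables with a fixed even $C^\infty$ density supported in $[-1,1]$. Put $\delta=q^{-20}$. We use three smoothing devices.

**Averaging.** If $W$ is convex and 1-Lipschitz in the $\ell_1$ norm, then $\overline W(x)=\mathbb E\,W(x+\delta\zeta)$ is convex and $C^\infty$. Moreover, $|\overline W-W|\le n\delta$, and the second derivatives of $\overline W$ are $O(1/\delta)$.

**Regularized maximum.** The function $M(t_1,\dots,t_k)=\mathbb E\max_i(t_i+\zeta_i)$ is $C^\infty$, convex and nondecreasing. It satisfies $\max_it_i\le M\le\max_it_i+1$, and $M(t_1)=t_1$. Its first partial derivatives sum to one, and its second partial derivatives are bounded by an absolute constant. An argument that is more than 2 below another one is called **inactive**. Inactive arguments can be deleted without changing $M$ nearby.

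**Scalar functions.** Fix a nondecreasing $C^\infty$ function $\gamma$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $\chi(t)=\gamma(|t|/\delta-1)$ and $\omega(t)=n\,\mathbb E\max(2n-t+\zeta_1,0)$. Then $\omega$ is convex and $C^\infty$, $\omega'(n)=-n$, and $0\le\omega(t)\le2n^2+n\max(-t,0)$.

Now consider a scheme with ground set $E$ and budget $m$. For $x\in\mathbb R^E$, let

$$T(x)=\{k\in E\mid |x_k|\ge2\delta\},\qquad \nu(x)=\sum_{k\in E}\max(-x_k,0),$$

and let $\tau(x)$ be the sum of the positive entries of $x$ other than the $m$ largest ones. For $m=0$, define

$$\hat h(y)=-q^{12}\sum_{\{j\}\text{ open}}y_j .$$

For $m\ge1$, define the following functions, in which $C$ and $R$ are subsets of $E$:

$$U(x)=\max\Big\{\nu(x)-q^5,\ \max_{|C|\le m}\Big(-\sum_{k\in E\setminus C}x_k\Big)\Big\}=\nu(x)-\min\{\tau(x),q^5\},$$

$$W(x)=\max_{C\text{ contains no atom}}\Big(m-|C|-\sum_{k\in E\setminus C}x_k\Big),$$

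$$G_R(x)=q^{18}\,\gamma\Big(|R|+\sum_{k\in E\setminus R}\chi(x_k)-m-1\Big).$$

Both $U$ and $W$ are convex and 1-Lipschitz in the $\ell_1$ norm. The function $G_R$ satisfies

$$\begin{aligned}
&G_R=0\text{ on }\mathbb R^S&&\text{if }R\subseteq S,\ |S|=m+1,\\
&G_R(x)=q^{18}&&\text{if }|R\cup T(x)|>m+1,\\
&G_{R'}(x)\le G_R(x)&&\text{if }R'\subseteq T(x).
\end{aligned}\tag{1}$$

The last line holds because the argument of $\gamma$ equals $\sum_{k\in E}\chi(x_k)+\sum_{k\in R}(1-\chi(x_k))-m-1$.

With $\hat h_R$ denoting the function of the subscheme of an atom $R$, put

$$\Phi_*=q^{12}\big(\overline U-\tfrac14\big),\qquad \Psi_\emptyset=q^{12}\big(\overline W-\tfrac14\big),\qquad \Psi_R(x)=q^3\lambda(R)+\sum_{i\in R}\omega(x_i)+\hat h_R(x_{E\setminus R}).$$

Let $\Phi_R=\Psi_R-G_R$, where $R$ is an atom or $\emptyset$. Finally, define

$$h=M\big(\Phi_*,\Phi_\emptyset,(\Phi_R)_{R\text{ atom}}\big),\qquad \hat h(y)=q^{-12}h(q^6y). \tag{2}$$

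We call the arguments of $M$ **pieces**. The rescaling in (2) shrinks values and gradients but preserves the size of the Hessian.

**Lemma 3.1.** *Every scheme within an admissible top scheme has the following properties.*

*(a) $\hat h(y)\le n+q^{12}\nu(y)$ for all $y$.*

*(b) $\hat h(y)\ge-1$ if $|T(y)|\le m$.*

*(c) $\hat h(y)\le-3q^4$ if $T(y)$ is an open set and $y_k\ge1/q$ on $T(y)$.*

*(d) If $m\ge1$ and $R$ is an atom or $\emptyset$, then $\Phi_R$ is inactive at $x$ unless $R\subseteq T(x)$ and $|T(x)|\le m+1$.*

Part (d) is the central fact. It removes all nonconvex terms from the feasible subspaces, and it limits what a query can reveal.

**Proposition 3.1.** *There is an absolute constant $a_0\ge1$ with the following property. For every admissible top scheme, $f(x)=\frac12\|x\|^2+h(x)$ is $C^\infty$ and satisfies Assumption 1 with $\kappa=q^{a_0}$. Moreover:*

*(i) For every $s$-set $S$, the minimizer of $f$ on $\mathbb R^S$ is $p(B)$, where $B$ is the winner of $S$.*

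*(ii) Let $S$ be an $s$-set with $|x_i|\ge|x_k|$ for all $i\in S$ and $k\notin S$. Then the germ of $f$ at $x$ is determined by the addresses of the $(s-1)$-sets $B$ with $|B\setminus S|\le1$.*

Since $p(B)$ has support $B$, part (i) shows that the BF points in any box containing $[0,n]^n$ are exactly the positions of the sinks.

### 3.3 Nested Hidden Paths

Let $s$ be large and $n=2s$. Put $d=\lfloor\frac12\log_{10}s\rfloor$, $m_0=s-1$, and

$$b_\ell=10^{d-\ell}\lceil\sqrt s\,\rceil,\qquad m_\ell=2\sum_{k>\ell}b_k=\tfrac29(b_\ell-b_d)\qquad(1\le\ell\le d).$$

For large $s$ we have $2\sum_\ell b_\ell\le s-1$ and

$$m_\ell+3\le b_\ell/4\qquad(1\le\ell\le d). \tag{3}$$

Choose disjoint blocks $E_1,\dots,E_d\subseteq[n]$. The block $E_\ell$ has two **halves**, each made of $b_\ell$ pairs of indices. The block $E_1$ also has $s-1-2\sum_\ell b_\ell$ padding indices. A **word** of level $\ell$ contains one index from each pair of $E_\ell$, and all padding indices if $\ell=1$. It has $m_{\ell-1}-m_\ell$ elements.

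By greedy selection and Hoeffding's inequality (the Gilbert–Varshamov bound), there are at least $e^{b_\ell/8}\ge e^{\sqrt s/8}$ binary strings of length $b_\ell$ with pairwise distances larger than $b_\ell/4$. Writing each string on both halves gives the **codewords** of level $\ell$. Fix one codeword $o_\ell$, and fix a numbering $\pi_\ell$ of $[n]$ by $1,\dots,n$ that lists the elements of $o_\ell$ first.

Let $K\ge1$ be an integer and $q=n^2K$. A **scheme of level $\ell$** has budget $m_{\ell-1}$ and uses distinct codewords $w_0=o_\ell,w_1,\dots,w_K$. It has three kinds of atoms.

- **Branch atoms.** For $0\le t<K$, the codeword $w_t$ is an atom with label $-nt$. If $\ell<d$, its subscheme is a scheme of level $\ell+1$, whose end set (defined below) is denoted by $Z_t$. If $\ell=d$, put $Z_t=\emptyset$.
- **Path atoms.** For $0\le t<K$, turn $w_t$ into $w_{t+1}$ by switching the differing pairs one at a time in a fixed order, completing the first half before the second. If $w$ is the word after the $i$th switch, then $w\cup Z_t$ is a simple atom with label $-nt-i$. The case $w=w_{t+1}$ is omitted when $t<K-1$. A set that occurs several times receives its smallest label.
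- **Background atoms.** Every other $m_{\ell-1}$-subset $B$ of the ground set that contains no branch atom is a simple atom with label $\sum_{i\in B}\pi_\ell(i)$.

The **end set** of the scheme is $Z=w_K\cup Z_{K-1}$. The top scheme is a scheme of level 1.

**Lemma 3.2.** *The top scheme is admissible, and its only sink is its end set $Z$. Moreover, $p(Z)=n\mathbf 1_Z$.*

The top scheme is specified by $N=K+K^2+\dots+K^d$ codewords. We list them recursively: first those of the subscheme of $w_0$, then $w_1$, then those of the subscheme of $w_1$, then $w_2$, and so on, ending with $w_K$. Call the list $\xi=(\xi_1,\dots,\xi_N)$. It is **valid** if $w_0,\dots,w_K$ are distinct within each scheme.

An $s$-set $S$ **names** a codeword $w$ of level $\ell$ if the symmetric difference $S\triangle w$ has at most $m_\ell+3$ elements in one of the halves of $E_\ell$. The symmetric difference of two distinct codewords has more than $b_\ell/2$ elements in each half. By (3), $S$ therefore names at most two codewords of each level.

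**Lemma 3.3.** *Suppose that two valid lists agree in their first $j\ge1$ entries, and that $S$ names no entry of index at least $j$ in either list. Then they assign the same address to every $(s-1)$-set $B$ with $|B\setminus S|\le1$.*

## 4 Complexity Analysis

### 4.1 The Lower Bound

**Theorem 4.1.** *There are absolute constants $s_0,a_1,a_2>0$ such that the following holds. Let*

$$s\ge s_0,\qquad n\ge2s,\qquad s^{a_1}\le\kappa\le\exp(s^{1/3}),\qquad [0,1]^n\subseteq C_b .$$

*Suppose that, for every $f$ satisfying Assumption 1, a randomized algorithm returns with probability at least $1/2$ a point at maximum-norm distance less than $1/2$ from a BF point of (P). Then it makes at least $\kappa^{a_2\log s}$ queries in the worst case.*

*This remains true if $f$ is promised to be $C^\infty$ and to have exactly one BF point, which is a vector in $\{0,1\}^n$.*

Take, for example, $C_b=[-1,1]^n$. The theorem implies that, for some such $f$, the point produced in Proposition 2.1 passes the test of [13] while lying at distance at least $1/2$ from the only BF point.

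### 4.2 The Upper Bound

For an index $j$ with $x_j=0$, define

$$\sigma_j(x)=\max_{l_j\le\alpha\le u_j}\Big(-g_j(x)\alpha-\frac\kappa2\alpha^2\Big).$$

**Algorithm 1** Greedy basic feasible search

1. **input:** a set $S$ with $|S|\le s$. Set $x^{(0)}=x^S$.
2. **for** $t=0,1,2,\dots$ **do**
3. &emsp;If $x^{(t)}$ is a BF point, **output** it and stop.
4. &emsp;Set $B_t=I_1(x^{(t)})$ and choose $j\notin B_t$ maximizing $\sigma_j(x^{(t)})$.
5. &emsp;Choose any $S_t\supseteq B_t+j$ with $|S_t|\le s$, and set $x^{(t+1)}=x^{S_t}$.
6. **end for**

On $\mathbb R^n$, line 4 selects the largest $|g_j|$, and on the nonnegative orthant it selects the largest $-g_j$. These are the rankings used by the basic feasible search of [4]. Each iteration costs one query.

**Theorem 4.2.** *Under Assumption 1, Algorithm 1 stops at a BF point after at most $(s\kappa)^{O(\log^2s)}$ iterations. The implied constant is absolute.*

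## 5 Conclusion

Under Assumption 1, a Lu–Zhang point costs one strongly convex subproblem. Locating a BF point costs $\kappa^{\Omega(\log s)}$ queries in the range of Theorem 4.1, and $(s\kappa)^{O(\log^2s)}$ queries always suffice. The guarantee sought in [13] therefore cannot be strengthened to locating a BF point with polynomially many evaluations, by any algorithm.

The lower bound is asymptotic, and its constants have not been optimized. It makes no claim for quadratic objectives or for objectives that are convex on all of $\mathbb R^n$. We have not closed the gap between the exponents $\log s$ and $\log^2s$.

## 6 Appendix

### 6.1 Proof of Lemma 3.1

We use induction on $m$. For $m=0$, parts (a)–(c) follow from the definition of $\hat h$ and $2n\delta q^{12}\le1$. Let $m\ge1$.

**(a)** The definitions and part (a) for the subschemes give

$$\Phi_*\le q^{12}\nu,\qquad \Psi_\emptyset\le q^{12}(m+\nu),\qquad \Psi_R\le2q^4+q^{12}\nu\quad\text{for atoms }R. \tag{4}$$

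Hence $h\le q^{12}(m+\nu)+1$, and rescaling proves (a).

**(b)** For $z=q^6y$ we have $\tau(z)\le2n\delta q^6$. Therefore $h(z)\ge\Phi_*(z)\ge-q^{12}$.

**(d)** Write $T=T(x)$ and $\nu=\nu(x)$. If $|R\cup T|>m+1$, then (1) and (4) give $\Phi_R\le q^{12}(m+\nu)-q^{18}$. Since $\Phi_*\ge q^{12}(\nu-q^5-1)$, the piece $\Phi_R$ is inactive.

It remains to treat an atom $R\not\subseteq T$ with $|R\cup T|\le m+1$. Then $|T|\le m$. Put $C=\{k\mid x_k\ge1/q\}\subseteq T$.

CASE 1: *$C$ contains no atom.* Then $|C|<m$, so $W(x)\ge1-n/q+\nu$ and $\Psi_\emptyset\ge q^{12}(\frac12+\nu)$. By (4), $\Psi_\emptyset>\Psi_R+2$. Since $G_\emptyset\le G_R$, the piece $\Phi_R$ is inactive.

CASE 2: *$C$ contains an atom $R'$.* Then $R'\ne R$, so $S=R\cup R'$ has at least $m+1$ elements. Hence $S=R\cup T$ and $|S|=m+1$. The vector $y=x_{E\setminus R}$ satisfies $T(y)=S\setminus R$, $y_k\ge1/q$ on $T(y)$, and $\nu(y)\le2n\delta$. Consequently,

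$$\Psi_R\le q^3\lambda(R)+2n^3+n\nu+\hat h_R(y),\qquad \hat h_R(y)\le n+1. \tag{5}$$

If $\nu\ge1$, then $\tau(x)\le2n\delta$ gives $\Phi_*\ge q^{12}\nu/2>\Psi_R+2$, and $\Phi_R$ is inactive.

Suppose that $\nu<1$. Since $|T\setminus R'|\le m-|R'|$, part (b) for the subscheme of $R'$ gives $\Psi_{R'}\ge q^3\lambda(R')-1$. The labels of $R$ and $R'$ differ, which leaves two possibilities.

- If $\lambda(R)<\lambda(R')$, then (5) gives $\Psi_R<\Psi_{R'}-2$.
- If $\lambda(R')<\lambda(R)$, then $S\setminus R$ is open in the subscheme of $R$. Part (c) for that subscheme and (5) give $\Psi_R\le-2q^4+2n^3+n<\Psi_{R'}-2$.

In both cases $G_{R'}\le G_R$ by (1), so $\Phi_R$ is inactive.

**(c)** Put $S=T(y)$ and $z=q^6y$. Then $|S|=m+1$, $z_k\ge q^5$ on $S$, and $\nu(z)\le q^{-12}$. We have $\tau(z)\ge q^5$. We also have $W(z)\le m-q^5+\nu(z)$, because a set without atoms misses an element of $S$. Thus $\Phi_*(z)$ and $\Phi_\emptyset(z)$ are at most $-q^{17}/2$.

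Since $S\subseteq T(z)$, part (d) shows that every atom whose piece is active at $z$ lies in $S$. Such an atom $R$ is simple by admissibility, and the singleton $S\setminus R$ is open in its subscheme. Hence

$$\Phi_R(z)\le q^4+2n^3-q^{17}+1\le-q^{17}/2 .$$

It follows that $h(z)\le1-q^{17}/2$, and so $\hat h(y)\le-3q^4$. ∎

### 6.2 Proof of Proposition 3.1

The function $f$ is $C^\infty$ by construction.

**Convexity.** Consider a scheme with $m\ge1$ and an $(m+1)$-set $S$. On $\mathbb R^S$, Lemma 3.1(d) and (1) give

$$h=M\big(\Phi_*,\Psi_\emptyset,(\Psi_R)_{R\subseteq S,\ R\text{ atom}}\big).$$

Each argument is convex on $\mathbb R^S$ by induction on the budget, since $\hat h$ is linear for budget zero. Hence $h$ is convex on $\mathbb R^S$, and $f$ is 1-strongly convex there.

**Lipschitz constant.** By Lemma 3.1(d), at most $n+2$ pieces are active at any point. Apart from the terms $\hat h_R$, the gradients and Hessians of all pieces have norm at most $q^c$ for an absolute constant $c\ge13$. The same bound holds for $\hat h$ at budget zero.

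The gradient of $h$ is a convex combination of the gradients of the pieces, and passing from $h$ to $\hat h$ divides it by $q^6$. By induction, $\|\nabla\hat h\|\le q^c$, and every piece has gradient norm at most $2q^c$. In

$$\nabla^2h=\sum_i\partial_iM\,\nabla^2\Phi_i+\sum_{i,j}\partial_{ij}M\,\nabla\Phi_i\nabla\Phi_j^T,$$

the first sum is a convex combination and the second has norm $O(n^2q^{2c})$. Passing to $\hat h$ preserves the Hessian bound. Thus each level adds $O(n^2q^{2c})$ to that bound. There are at most $n$ levels, so $\|\nabla^2f\|\le q^{a_0}$ for an absolute constant $a_0$.

**(i)** We prove the following claim by induction on the budget. If $S$ is a non-open $(m+1)$-set with winner $B$, then $q^{-6}p(B)$ is stationary for $\frac12\|y\|^2+\hat h(y)$ on $\mathbb R^S$. For $m=0$, the function $\hat h$ vanishes on $\mathbb R^S$, and the claim holds. For $m\ge1$, the claim is equivalent to stationarity of $x=p(B)$ for $\frac12\|x\|^2+h(x)$ on $\mathbb R^S$.

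Let $R$ be the atom in $B$. Since $T(x)\subseteq B$, the pieces of all other atoms are inactive at $x$. By Lemma 3.1(b) and (1), $\Phi_R(x)\ge-q^4-1$. On the other hand, $U(x)=0$ and $W(x)\le m-n<0$, because a set without atoms misses an element of $R$. So $\Phi_*$ and $\Phi_\emptyset$ are inactive as well.

Near $x$ in $\mathbb R^S$, the function $\frac12\|x\|^2+h(x)$ therefore equals

$$q^3\lambda(R)+\sum_{i\in R}\big(\tfrac12x_i^2+\omega(x_i)\big)+\tfrac12\|y\|^2+\hat h_R(y),\qquad y=x_{E\setminus R}.$$

The sum is stationary at $x_i=n$. The set $S\setminus R$ is not open in the subscheme of $R$, so the induction hypothesis applies to the last two terms. This proves the claim. The top scheme has no open sets, and (i) follows by convexity.

**(ii)** If $|T(x)|>m+1$, then $h=\Phi_*$ near $x$, and $\Phi_*$ does not depend on the atoms. Otherwise $T(x)\subseteq S$, and the only atoms with active pieces lie in $S$.

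In the maximum defining $W(x')$, deleting from $C$ an index with $x'_k<1$ increases the value. Thus $W(x')$ depends only on the atoms contained in $\{k\mid x'_k\ge1\}$. This set lies in $T(x)$ whenever $\|x'-x\|_\infty\le2\delta$.

Hence the germ of $h$ at $x$ is determined by the atoms $R\subseteq S$, their labels, and the germs of the corresponding $\hat h_R$ at $x_{E\setminus R}$. The set $S\setminus R$ again indexes largest entries of $x_{E\setminus R}$ in absolute value, so the argument can be repeated.

All atoms met in this way occur in addresses of $(s-1)$-subsets $B$ of $S$. At budget zero, the linear function is determined by the winners of the sets $B+j$. These winners are determined by the addresses of the $(s-1)$-subsets of $B+j$, each of which has at most one element outside $S$. ∎

### 6.3 Proof of Lemma 3.2

Consider a scheme of level $\ell$. Every word on the path from $w_t$ to $w_{t+1}$ agrees with $w_t$ or $w_{t+1}$ on an entire half. Therefore,

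$$\text{every other codeword has more than }b_\ell/4\text{ elements outside this word.} \tag{6}$$

**The conditions of Definition 3.1.** By (6), no path atom contains a branch atom. By (3), no $(m_{\ell-1}+1)$-set contains two branch atoms. Hence every $m_{\ell-1}$-set contains exactly one atom.

Branch and path atoms have distinct labels in $[-nK,0]$. Background atoms have labels in $[1,n^2]$, and two of them that differ by one exchange have distinct labels.

**Admissibility.** We show by induction on $\ell$ that open sets contain no branch atom. This is trivial for $\ell=1$.

Let $\ell<d$, and let $S$ be an $(m_{\ell-1}+1)$-set containing a branch atom $w_t$. By induction, $S$ is not open. So if $S\setminus w_t$ is open, then $S$ contains an atom with a smaller label than $w_t$. It must be a path atom $w\cup Z_{t'}$ with $t'\ge t$.

This atom misses only one element of $S$, so $|w_t\setminus w|\le1$. By (6), $t'=t$. Hence $S=w_t\cup w\cup Z_t$, and $S\cap E_{\ell+1}$ is the last codeword of the subscheme of $w_t$. That codeword contains no branch atom of the subscheme.

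**Sinks.** We use induction from level $d$ upward. Let $B$ be a sink. No set obtained from $B$ by one exchange can contain an atom with a smaller label than the atom of $B$.

- If $B$ is a background atom, exchanging an element of $B\setminus o_\ell$ for one of $o_\ell\setminus B$ lowers the label.
- If $B$ contains a branch atom $w_t$, then $B\setminus w_t$ is a sink of its subscheme, so $B=w_t\cup Z_t$. The first switch towards $w_{t+1}$ lowers the label.
- If $B\ne Z$ is a path atom, the switch following its last occurrence lowers the label.

Thus $B=Z$. The set $Z$ is a simple atom with the smallest label, so it is a sink and $p(Z)=n\mathbf 1_Z$. ∎

### 6.4 Proof of Lemma 3.3

We assign a **date** to each branch atom and to each occurrence of a path atom.

- A branch atom $w_t$ with $t\ge1$ has its index in $\xi$ as its date.
- A branch atom $w_0$ inherits the date of the branch atom whose subscheme it belongs to. In the top scheme it has date 0.
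- An occurrence on the path from $w_t$ to $w_{t+1}$ has the index of $w_{t+1}$ as its date.

An object of date $r$, its label, and the branch atoms leading to its scheme are determined by $\xi_1,\dots,\xi_r$.

Let $|B\setminus S|\le1$, so that $|B\triangle S|\le3$. We claim that if an object of date $r\ge2$ appears in the address of $B$, then $S$ names $\xi_{r-1}$ or $\xi_r$.

If a branch atom $w$ of level $\ell$ appears, then $B\cap E_\ell$ consists of $w$ and at most $m_\ell$ further indices. So $S$ names every branch atom in the address, which proves the claim for branch atoms.

Now let $w\cup Z_t$ be a path occurrence of level $\ell$, so that $\xi_r=w_{t+1}$.

- If $\ell<d$, then $B\cap E_{\ell+1}=Z_t\cap E_{\ell+1}=\xi_{r-1}$.
- If $\ell=d$ and $t\ge1$, then $B$ agrees on one half of $E_d$ with $w_t=\xi_{r-1}$ or with $\xi_r$.
- If $\ell=d$ and $t=0$, then $\xi_{r-1}$ is one of the branch atoms in the address.

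The claim follows. Under the hypothesis of the lemma, all objects in either address of $B$ therefore have date at most $j$. They are present, with the same labels, for both lists.

Now compare the two addresses level by level. At each level, the remaining part of $B$ contains the same branch atom or the same path occurrences for both lists. If it contains none, it is a background atom with the same label for both. ∎

### 6.5 Proof of Theorem 4.1

It suffices to treat $n=2s$. For larger $n$, add $\frac12x_k^2$ for each extra variable. The extra variables vanish at BF points, and each query can be simulated by one query to the original function.

Take $a_1=6a_0$ and $K=\lfloor\kappa^{1/a_0}/n^2\rfloor$. For large $s$,

$$K\ge\kappa^{1/(2a_0)},\qquad q^{a_0}\le\kappa,\qquad \kappa^{d/(2a_0)}\le N\le2\kappa^d=e^{o(\sqrt s)}. \tag{7}$$

For a valid list $\xi$, use the objective function $n^{-2}f(nx)$, with $f$ from Proposition 3.1. It satisfies Assumption 1, and its only BF point is $\mathbf 1_Z$.

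Associate an $s$-set with each query. For a point, take the indices of its $s$ largest entries in absolute value, breaking ties by index. For a set, take a fixed $s$-set containing it. By Proposition 3.1(ii), the answer is determined by the addresses of the sets having at most one element outside the associated $s$-set. For a set query, this is because the germs at all points of its subspace are so determined.

Consider a deterministic algorithm with $N-1$ queries, and associate an $s$-set with its output as for a point query. A correct output gives a set containing $Z$, and this set names $\xi_N$.

Draw the entries of $\xi$ independently and uniformly from the codewords of their levels. Put $\beta=N^2e^{-\sqrt s/8}$. The list is invalid with probability at most $\beta$.

We simulate the algorithm. Let $S_j$ be the set associated with its $j$th query, and $S_N$ the set associated with its output. To answer the $j$th query, consider all valid lists that start with $\xi_1,\dots,\xi_j$ and have no entry of index at least $j$ named by $S_j$. By Lemma 3.3, they all give the same answer, which we return. If there is no such list, we stop and let all later sets be a fixed $s$-set.

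In this simulation, $S_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. Hence, for $r\ge j$, it names $\xi_r$ with probability at most $2e^{-\sqrt s/8}$. With probability at least $1-2\beta$, none of these events occurs. If the list is also valid, every simulated answer is the true answer, and the output is wrong because $S_N$ does not name $\xi_N$.

So the probability that the list is valid and the output is correct is at most $2\beta$. By averaging, the same bound holds for randomized algorithms with at most $N-1$ queries. An algorithm as in the theorem makes this probability at least $(1-\beta)/2$. Since $\beta\to0$ by (7), it needs at least $N$ queries for large $s$. The lower bound on $N$ in (7) completes the proof. ∎

### 6.6 Proof of Theorem 4.2

Put $\theta=s\kappa\ge2$, $\Lambda=3\theta^3$ and $Q=\Lambda^{2\lceil\log_2s\rceil}\ge\Lambda^2$.

**Step 1: two inequalities.** For $C\subseteq S$ and $|S|\le s$,

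$$v(C)-v(S)\le\kappa\sum_{j\in S\setminus C}\sigma_j(x^C)\le\kappa\sum_{j\in S\setminus C}\big(v(C)-v(C+j)\big), \tag{8}$$

$$v(C)-v(S)\le\kappa\sum_{i\in S\setminus C}\big(v(S-i)-v(S)\big). \tag{9}$$

Let $x=x^C$ and $y=x^S$. Strong convexity gives

$$f(x)-f(y)\le\sum_{k\in S}\Big(-g_k(x)(y_k-x_k)-\tfrac12(y_k-x_k)^2\Big).$$

The terms with $k\in C$ are nonpositive by optimality of $x$. Each other term is at most $\kappa\sigma_k(x)$, as the choice $\alpha=y_k/\kappa$ shows. The descent lemma gives $\sigma_j(x)\le v(C)-v(C+j)$, which proves (8).

For (9), put $e_i=-g_i(y)y_i+\frac12y_i^2$. Optimality of $y$ gives $g_k(y)(z_k-y_k)\ge0$ for all $k\in S$ and $z\in C_b$, and in particular $-g_i(y)y_i\ge0$. Strong convexity then gives $v(S-i)-v(S)\ge e_i$. Setting the entries of $y$ in $S\setminus C$ to zero increases $f$ by at most $\kappa\sum_{i\in S\setminus C}e_i$. This proves (9).

**Step 2: important indices.** Call $t$ a **time** if the algorithm does not stop at iteration $t$. At each time, $|B_t|<s$, $x^{(t)}=x^{B_t}$, and $\max_j\sigma_j(x^{(t)})>0$. Write $v_t=v(B_t)$ and $\Delta_t=v_t-v(S_t)>0$. There are finitely many times, since the values strictly decrease. The greedy rule and (8) give

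$$v_t-v(B_t+j)\le\kappa\Delta_t\quad\text{for all }j.$$

Define

$$A_t(\epsilon)=\{i\in B_t\mid v(B_t-i)>v_t+\epsilon\}.$$

This set shrinks as $\epsilon$ grows. Suppose that $\Delta_t\le\epsilon$, $A_t(\epsilon)\subseteq C\subseteq B_t$, $C\subseteq S$ and $|S|\le s$. Then

$$v_t\le v(C)\le v_t+\theta\epsilon,\qquad v(C)-v(S)\le2\theta^2\epsilon. \tag{10}$$

The first part follows from (9). It gives $v(C)-v(C+j)\le v(C)-v(B_t+j)\le2\theta\epsilon$, so the second part follows from (8).

**Step 3: comparing two times.** Suppose that $\Delta_t,\Delta_{t'}\le\epsilon$ and $|A_t(\epsilon)\cup A_{t'}(\epsilon)|\le s$. Then

$$|v_t-v_{t'}|\le\Lambda\epsilon,\qquad A_t(\Lambda\epsilon)\subseteq A_{t'}(\epsilon). \tag{11}$$

To see this, write $A=A_t(\epsilon)$, $A'=A_{t'}(\epsilon)$ and $S=A\cup A'$. By (10), both $v_t$ and $v_{t'}$ are within $2\theta^2\epsilon$ of $v(S)$. This gives the first part.

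For $i\in S\setminus(A\cap A')$, the set $S-i$ contains $A$ or $A'$. Hence $v(S-i)-v(S)\le2\theta^2\epsilon$ by (10). Now (9) and (10) give

$$v(A\cap A')\le v(S)+2\theta^3\epsilon\le v_t+\Lambda\epsilon .$$

If $i\in B_t\setminus A'$, then $B_t-i\supseteq A\cap A'$, so $i\notin A_t(\Lambda\epsilon)$. This proves (11).

The cardinality hypothesis always holds for consecutive times, because $B_t\cup B_{t+1}\subseteq S_t$.

**Step 4: small steps preserve important indices.** For an interval $I$ of consecutive times, put

$$F(I)=\bigcap_{t\in I}B_t,\qquad r(I)=s-|F(I)|\ge1 .$$

We claim that if $r(I)\le2^k$ and $\Delta_t\le\epsilon$ on $I$, then for all $t,t'\in I$,

$$|v_t-v_{t'}|\le\Lambda^{2k}\epsilon,\qquad A_t(\Lambda^{2k}\epsilon)\subseteq A_{t'}(\epsilon).$$

For $k=0$, all supports in $I$ coincide, so $I$ is a single time. Let $k\ge1$, $r=r(I)$ and $\epsilon'=\Lambda^{2k-1}\epsilon$.

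Suppose that $A=A_t(\epsilon')$ has at least $r/2$ elements outside $F(I)$ for some $t\in I$. Let $J\subseteq I$ be the maximal interval containing $t$ on which all supports contain $A$. Then $r(J)\le r/2$. The induction hypothesis, with $\Lambda\epsilon$ in place of $\epsilon$, gives $A\subseteq A_{t''}(\Lambda\epsilon)$ for all $t''\in J$. By (11), $A$ is also contained in the supports at the neighboring times in $I$. Hence $J=I$ and $A\subseteq F(I)$, a contradiction.

It follows that $|A_t(\epsilon')\cup A_{t'}(\epsilon')|\le|F(I)|+r=s$ for all $t,t'\in I$. Applying (11) with $\epsilon'$ proves the claim. In particular, on every interval $I$ with all $\Delta_t\le\epsilon$,

$$|v_t-v_{t'}|\le Q\epsilon,\qquad A_t(Q\epsilon)\subseteq F(I). \tag{12}$$

**Step 5: counting.** Let $Y(r)$ be the largest number of times in an interval $I$ with $r(I)\le r$, and let $Y(0)=0$.

Fix an interval $I$ with $r(I)=r$, and write $F=F(I)$. Let $\Delta=\Delta_{t^*}$ be the largest decrease in $I$, and put $\epsilon=\Delta/Q^3$. By (12), the decreases in $I$ sum to at most $2Q\Delta$. So at most $2Q^4$ of them exceed $\epsilon$. Removing these times leaves at most $2Q^4+1$ intervals $J$.

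Call such a $J$ **loose** if $r(J)>r/2$. For a time $t$ in a loose $J$, (12) gives $A_t(Q\epsilon)\subseteq F(J)$, and $|F(J)\setminus F|<r/2$. Thus (11), with $Q\epsilon$ in place of $\epsilon$, applies to any two times in loose intervals. Their values differ by at most $\Lambda Q\epsilon$.

If loose intervals exist, let $H$ be the smallest interval containing all of them. Every decrease in $H$ is at most $\Lambda Q\epsilon$. Hence (12) gives $A_t(\Lambda Q^2\epsilon)\subseteq F(H)$ for $t\in H$. If $F(H)=F$, then (10) with $C=F$ and $S=S_{t^*}$ yields

$$\Delta\le v(F)-v(S_{t^*})\le2\theta^2\Lambda Q^2\epsilon<Q^3\epsilon=\Delta,$$

which is impossible. Therefore $r(H)\le r-1$.

Counting the times in $H$, the removed times, and the times in intervals that are not loose gives

$$Y(r)\le Y(r-1)+3Q^4\big(1+Y(\lfloor r/2\rfloor)\big).$$

Summing over $r$, we obtain $1+Y(r)\le4sQ^4\big(1+Y(\lfloor r/2\rfloor)\big)$ for $r\le s$. Consequently,

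$$Y(s)\le(4sQ^4)^{1+\log_2s}=(s\kappa)^{O(\log^2s)} .$$

All times together form an interval $I$ with $r(I)\le s$, which completes the proof. ∎
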